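# Smoothing Decomposition for Single-Leader Multi-Follower Games with Non-Unique Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**
Borges, Sagastizábal and Solodov solve single-leader multi-follower games by replacing each follower's convex program with a Tikhonov-regularized log-barrier problem. They prove epigraphical convergence when the followers' solutions are unique, and leave the other case open. We treat nonempty bounded solution sets, under the same Slater and rank conditions. Under a first-order tie-breaking condition, the smoothed problems converge epigraphically to the optimistic bilevel problem, provided the compact price set is slightly enlarged when ties occur on its boundary. The condition holds under uniqueness, for almost every linear perturbation of the costs when the data are $C^\infty$, and in exchange economies with positive endowments and differentiable concave non-satiable utilities. For fixed constraints and costs linear in the price, it characterizes the coupling matrices for which convergence holds for all data. When it fails, one vanishing auxiliary price per aggregate quantity restores convergence and preserves the decomposition. For $C^2$ market-type followers with linearly independent active constraints, the graphs of the aggregate responses converge at the sharp rate $\sqrt\varepsilon$ in the barrier parameter.

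**Keywords** Bilevel optimization · Non-unique solutions · Epigraphical convergence · Interior penalty methods · Decomposition algorithms · Walrasian equilibrium

## 1 Introduction and motivation

A leader announces a price $p\in\mathbb R^q$, and each agent $a$ in a finite set $\mathcal A$ responds with a solution of a convex program:

$$S_a(p):=\operatorname{Arg\,min}_{x\in\mathbb R^{n_a}}\{f_a(x,p): B_a(p)x=b_a(p),\ g_a(x,p)\le0\}.\tag{1}$$

Write $x=(x_a)\in\mathbb R^N$ and $S(p)=\prod_aS_a(p)$. The leader is concerned with an aggregate $Cx=|\mathcal A|^{-1}\sum_aC_ax_a\in\mathbb R^d$, such as mean demand. For a continuous criterion $G$ and a nonempty compact set $K$, the *optimistic* problem is

$$\min_{p,x}\{G(Cx,p):p\in K,\ x\in S(p)\}.\tag{2}$$

The choice $C=I$ allows any continuous criterion.

Building on [6], Borges, Sagastizábal and Solodov [5] replace (1) by

$$x_a^{\varepsilon,\mu}(p):=\arg\min_x\Big\{f_a(x,p)-\varepsilon\sum_i\log(-g_{ai}(x,p))+\frac{\varepsilon\mu}2\|x\|^2:B_a(p)x=b_a(p)\Big\}.\tag{3}$$

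The leader then optimizes over $p$ alone, and the agents' problems are solved separately. Their main result [5, Theorem 8] gives epigraphical convergence as $\varepsilon\searrow0$ when every $S_a(p)$ is a singleton. They state that convergence is not established otherwise.

Uniqueness is a serious restriction. It fails for linear utilities, and also in the two-stage Walrasian model of [5] when an agent both consumes and produces in the first stage (Remark 1). At a tied price the smoothing selects one response, which may be poor for the leader. We show that the smoothed responses at *nearby* prices can nevertheless recover every tied aggregate. This happens under a condition, called (T), on the price derivatives of the Lagrangians along the solution sets.

Our results assume Slater and rank conditions and nonempty bounded solution sets.

1. Under (T), the smoothed problems converge epigraphically to (2), with a vanishing enlargement of $K$ if ties occur on its boundary (Theorem 2). This contains [5, Theorem 8]. Neither solutions nor multipliers need be unique.
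2. For costs linear in the price and fixed constraints, the matrix form of (T) is necessary and sufficient for convergence for all data (Theorem 3).
3. For $C^\infty$ data, (T) holds for almost every linear perturbation of the costs, whatever the matrix $C$ (Theorem 4).
4. Without (T), adding $d$ vanishing prices always gives convergence. In the worst case, no semialgebraic scheme independent of $G$ can use fewer (Theorem 5).
5. For $C^2$ agents with linearly independent active constraints and the market structure of Assumption 2, the aggregate graphs converge at the sharp rate $\sqrt\varepsilon$ (Theorem 6).

Earlier error bounds for barrier smoothing require strong convexity [18] or, for linear programs, a price at which the solution is unique [13]. The stationarity results for the double regularization in [17] require a second-order condition, or that all responses be equally good for the leader. Bouza and Still [7] obtain square-root estimates for smoothed complementarity constraints under MPCC-LICQ; see [1] for genericity in bilevel programs. That qualification concerns the whole primal-dual system, and fails as soon as two identical agents are tied.

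Other approaches to non-uniqueness use different approximations. They prescribe a selection through a vanishing incentive [11], use penalty or Gibbs schemes that combine the objectives of the two levels [10, 12, 20], or smooth a value-function reformulation [4]. Our auxiliary prices are related to [11, 12], but they keep the agents' problems convex and separate for every continuous $G$.

The idea that a small move of the leader can induce a favorable response is familiar in leadership games [19]. If $f_a=\varphi_a(x)+p^\top C_ax$ and the constraints are fixed, the aggregate response is a superdifferential. Its graphical convergence then follows from Attouch's theorem [16, Theorem 12.35], and a square-root rate from the Brøndsted–Rockafellar principle [8]. Budget constraints destroy this structure, and we use fixed-point arguments instead.

Section 2 collects the tools and Section 3 contains the general theory. Sections 4 and 5 treat the deterministic and stochastic equilibrium problems of [5]. Section 6 discusses limitations.

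## 2 Background material

Norms are Euclidean, and $\mathbb B$ is the closed unit ball of the space at hand. For a convex set $D$, we write $\operatorname{par}D$ for the linear span of $D-D$ and, if $D$ is closed, $\operatorname{proj}_D$ for the projection onto $D$.

### 2.1 Epigraphical convergence

Extended-valued functions $v_k$ converge epigraphically to $v$ *at* $p$ if

$$\liminf_k v_k(p_k)\ge v(p)\ \text{ for all }p_k\to p,\qquad \limsup_k v_k(p_k)\le v(p)\ \text{ for some }p_k\to p.$$

Epigraphical convergence means that this holds at every $p$ [16, Proposition 7.2].

### 2.2 Classical tools

By Sard's theorem, the critical values of a $C^\infty$ map between open subsets of Euclidean spaces form a null set. Semialgebraic maps do not increase dimension, and $\dim(\operatorname{cl}A\setminus A)<\dim A$ for every nonempty semialgebraic set $A$ [2, Section 2.8]. We also use Brouwer's theorem and the following standard consequence of Kakutani's theorem.

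**Proposition 1** *Let $\rho>0$, and let $R:\rho\mathbb B\subset\mathbb R^d\rightrightarrows\mathbb R^d$ have compact graph and nonempty convex values. Then there are $y\in\rho\mathbb B$ and $r\in R(y)$ with $y^\top r=\rho\|r\|$.*

*Proof* Let $D$ be a closed ball containing the range of $R$. Take a fixed point, on $\rho\mathbb B\times D$, of the mapping $(y,r)\mapsto(\operatorname{Arg\,max}_{y'\in\rho\mathbb B}r^\top y')\times R(y)$. □

## 3 Convergence of the smoothing without uniqueness

### 3.1 The smoothed problems

The following is assumed throughout.

**Assumption 1** Prices range over an open set $P\subset\mathbb R^q$. For each agent:

(a) The maps $g_a,B_a,b_a$ are $C^1$, and the components of $g_a$ are convex in $x$. For each $p\in P$, the matrix $B_a(p)$ has full row rank and some feasible point satisfies $g_a<0$.

(b) A closed convex set $\Omega_a$ contains $\{x:g_a(x,p)\le0\}$ for every $p\in P$. Both $f_a$ and $\nabla_pf_a$ are continuous on $\Omega_a\times P$. The function $f_a(\cdot,p)$ is convex on $\Omega_a$ and differentiable on its interior.

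The setting of [5] has $\Omega_a=\mathbb R^{n_a}$. Allowing smaller domains accommodates CES utilities. The parameter $\mu$ ranges over a bounded interval $[0,\bar\mu]$. The value $\mu=0$ is admitted only when the barrier problems under consideration have at most one solution, as happens if $x\ge0$ is among the constraints.

A price $p\in P$ is *admissible* if $S(p)$ is nonempty and bounded. Put

$$Z(p):=CS(p),\qquad z^{\varepsilon,\mu}(p):=Cx^{\varepsilon,\mu}(p).$$

We stack the agents' problems. Let $f=\sum_af_a$ and $\Omega=\prod_a\Omega_a$. Let $g$ collect all $m$ inequalities, put $c(x,p)=(g(x,p),B(p)x-b(p))$, and let $L=f+\lambda^\top c$. For $\varepsilon\ge0$, consider the system

$$\begin{gathered}x\text{ is feasible at }p,\qquad\lambda_i\ge0,\quad\lambda_ig_i(x,p)=-\varepsilon\quad(i\le m),\\ x\text{ minimizes }L(\cdot,\lambda,p)+\tfrac{\varepsilon\mu}2\|\cdot\|^2\text{ over }\Omega.\end{gathered}\tag{4}$$

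Strictly feasible points are interior to $\Omega$. For $\varepsilon=0$ and admissible $p$, the solutions of (4) therefore form a product $S(p)\times\Lambda(p)$, with $\Lambda(p)$ nonempty, closed and convex [15, Section 28]. For $\varepsilon>0$, (4) is the optimality system of (3), and the rank condition makes its multiplier $\lambda^{\varepsilon,\mu}(p)$ unique. Every solution of (4) satisfies

$$f(x,p)\le L(\xi,\lambda,p)+\varepsilon\big(m+\tfrac\mu2\|\xi\|^2\big)\qquad\text{for all }\xi\in\Omega.\tag{5}$$

**Lemma 1** *Let $\bar p$ be admissible. There are a compact neighborhood $V$ of $\bar p$ and $\varepsilon_0>0$ such that:*

(i) *For $p\in V$ and $\varepsilon\in[0,\varepsilon_0]$, system (4) is solvable, and its solutions are bounded uniformly in $p,\varepsilon,\mu$.*

(ii) *As $p\to\bar p$ and $\varepsilon\to0$, all their cluster points lie in $S(\bar p)\times\Lambda(\bar p)$.*

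(iii) *For fixed $\varepsilon\in(0,\varepsilon_0]$ and $\mu$, the maps $x^{\varepsilon,\mu}$ and $\lambda^{\varepsilon,\mu}$ are continuous on $V$.*

*Proof* Let $\bar f$ be the optimal value at $\bar p$, and take $R>\max_{S(\bar p)}\|x\|$. By compactness, there are $\gamma>0$ and $V$ such that $f(x,p)\ge\bar f+2\gamma$ whenever $p\in V$, $x$ is feasible at $p$, and $\|x\|=R$.

On a segment from a solution to a Slater point, choose a Slater point $\hat x$ with $\|\hat x\|<R$ and $f(\hat x,\bar p)<\bar f+\gamma$. Using the pseudoinverse, set

$$\xi(p,r)=\hat x+B(p)^\dagger\big(b(p)+r-B(p)\hat x\big).$$

After shrinking $V$, there is $\sigma>0$ such that for $p\in V$ and $\|r\|\le\sigma$,

$$\|\xi\|<R,\qquad f(\xi,p)\le\bar f+\gamma,\qquad g_i(\xi,p)\le-\sigma,\qquad B(p)\xi-b(p)=r.$$

The penalty $-\sum_i\log(-g_i)+\frac\mu2\|x\|^2$ is uniformly bounded below on $R\mathbb B\times V$, and uniformly bounded above at the points $(\xi(p,0),p)$. Hence, for small $\varepsilon\ge0$, the penalized objective is smaller at $\xi(p,0)$ than at any feasible point of norm $R$. By convexity and lower semicontinuity, it has minimizers, and all of them have norm less than $R$.

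Now use $\xi(p,r)$ in (5), with $r$ of norm $\sigma$ and opposite to the equality multipliers ($r=0$ if they vanish). Then $\lambda^\top c(\xi,p)\le-\sigma\|\lambda\|$, which bounds $\lambda$ and proves (i).

System (4) is preserved under limits of $(x,\lambda,p,\varepsilon,\mu)$. This gives (ii) and, together with boundedness and uniqueness, (iii). □

In particular, the admissible prices form an open set. Over its compact subsets, $S$, $\Lambda$ and $Z$ have compact graphs.

### 3.2 Breaking ties with prices

Fix sequences $\varepsilon_k\to0$, with $\varepsilon_k>0$, and $\mu_k\in[0,\bar\mu]$. Write $x_k(\cdot),\lambda_k(\cdot),z_k(\cdot)$ for the corresponding smoothed maps. Statements about them refer to large $k$.

Part (ii) below adapts the saddle-point argument behind Gol'shtein's sensitivity theorem; see [3, Section 4.3].

**Lemma 2** *Let $\bar p$ be admissible.*

(i) *For $\lambda\in\Lambda(\bar p)$, the map $\nabla_pL(\cdot,\lambda,\bar p)$ is affine on $S(\bar p)$.*

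(ii) *Let $p_k=\bar p+t_kh_k$, where $0<t_k\to0$, $\varepsilon_k/t_k\to0$ and $h_k\to h$. If $(x_k(p_k),\lambda_k(p_k))\to(x,\lambda)$, then $x$ minimizes $h^\top\nabla_pL(\cdot,\lambda,\bar p)$ over $S(\bar p)$.*

*Proof* (i) On $S(\bar p)$, the function $L(\cdot,\lambda,\bar p)$ equals the optimal value $\bar f$. Thus $h^\top\nabla_pL(\cdot,\lambda,\bar p)$ is there the limit of the convex functions $(L(\cdot,\lambda,\bar p+th)-\bar f)/t$ as $t\searrow0$. The same applies to $-h$, so the limit is affine.

(ii) Write $(x^k,\lambda^k)$ for the smoothed pair at $p_k$, and let $\hat x\in S(\bar p)$. By Lemma 1, $(x,\lambda)\in S(\bar p)\times\Lambda(\bar p)$. Feasibility and (5) give

$$L(x^k,\lambda,p_k)\le f(x^k,p_k)\le L(\hat x,\lambda^k,p_k)+O(\varepsilon_k),$$

while $L(x^k,\lambda,\bar p)\ge\bar f\ge L(\hat x,\lambda^k,\bar p)$. Subtract, divide by $t_k$, and apply the mean value theorem. In the limit, $h^\top\nabla_pL(x,\lambda,\bar p)\le h^\top\nabla_pL(\hat x,\lambda,\bar p)$. □

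Let $T_\lambda:\operatorname{par}S(\bar p)\to\mathbb R^q$ be the linear part of the affine map in (i). It depends continuously on $\lambda\in\Lambda(\bar p)$. For $C^2$ data it is a restriction of the mixed Hessian $\nabla^2_{px}L$.

**Definition 1** An admissible price $\bar p$ satisfies the *tie-breaking condition* (T) if $S(\bar p)$ is a Minkowski sum $S^1+\dots+S^J$ of compact convex sets with the following property. For all $\lambda\in\Lambda(\bar p)$ and all $w^j\in\operatorname{par}S^j$, not all zero,

$$\sum_jT_\lambda w^j=0\quad\Longrightarrow\quad0\in\operatorname{conv}\{Cw^j:w^j\ne0\}.\tag{6}$$

The usual choice has one summand per agent. Then (6) says that moves among tied responses whose price sensitivities cancel cannot all push the aggregate into one open half-space. For one-dimensional summands this is a sign condition, akin to those in generalized Birch theorems [14].

Condition (T) holds trivially if $Z(\bar p)$ is a singleton. It also holds if, for every $\lambda\in\Lambda(\bar p)$, there are a matrix $M$ and numbers $\omega_j>0$ with

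$$MT_\lambda=\omega_jC\quad\text{on }\operatorname{par}S^j,\qquad j=1,\dots,J.\tag{7}$$

**Lemma 3** *Let (T) hold at $\bar p$, and let $\eta>0$. There is a continuous map $\theta:\mathbb B\times\Lambda(\bar p)\to\mathbb B\subset\mathbb R^q$ such that every minimizer $x$ of $\theta(y,\lambda)^\top\nabla_pL(\cdot,\lambda,\bar p)$ over $S(\bar p)$ satisfies*

$$y^\top(Cx-z)\le\eta\qquad\text{for all }z\in Z(\bar p).$$

*Proof* Consider the compact convex sets

$$D^j(y)=\{w\in S^j-S^j:y^\top Cw\ge\eta/J\},$$

and the convex set

$$\Theta(y,\lambda)=\{h\in\mathbb B:h^\top T_\lambda w>0\text{ for all }w\in\textstyle\bigcup_jD^j(y)\}.$$

Suppose that $0\in\operatorname{conv}\bigcup_jT_\lambda D^j(y)$. Then $\sum_jT_\lambda w^j=0$, where the $w^j$ are not all zero and each nonzero one is a positive multiple of an element of $D^j(y)$. The nonzero ones all satisfy $y^\top Cw^j>0$, contradicting (6). Strict separation now shows that $\Theta(y,\lambda)$ is nonempty.

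For fixed $h\in\mathbb B$, the set $O_h=\{(y,\lambda):h\in\Theta(y,\lambda)\}$ is relatively open. Indeed, its complement is the union over $j$ of the projections of the compact sets

$$\{(y,\lambda,w):w\in D^j(y),\ h^\top T_\lambda w\le0\}.$$

Following Browder [9], take a finite cover by sets $O_{h_i}$ and a subordinate partition of unity $\psi_i$. Then $\theta=\sum_i\psi_ih_i$ is a continuous selection of $\Theta$.

Let $x=\sum_js^j$ be a minimizer as in the statement, and let $z=C\sum_j\hat s^j$, with $s^j,\hat s^j\in S^j$. Since $x-(s^j-\hat s^j)\in S(\bar p)$, minimality gives $\theta(y,\lambda)^\top T_\lambda(s^j-\hat s^j)\le0$. Hence $s^j-\hat s^j\notin D^j(y)$, that is, $y^\top C(s^j-\hat s^j)<\eta/J$. Summing over $j$ finishes the proof. □

The direction $\theta$ depends on the multiplier, and the multiplier selected by the smoothing depends on the direction. We determine both by one fixed-point argument.

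**Theorem 1** (Recovery of tied aggregates). *Let (T) hold at $\bar p$, and let $0<t_k\to0$ with $\varepsilon_k/t_k\to0$. For every $z\in Z(\bar p)$ there are prices $p_k$ with $\|p_k-\bar p\|\le t_k$ and $z_k(p_k)\to z$.*

*Proof* Let $\delta_k=\min\{\|z_k(p)-z\|:\|p-\bar p\|\le t_k\}$. Fix $\eta>0$ and take $\theta$ from Lemma 3. On the compact convex set $\mathbb B\times\Lambda(\bar p)$, consider

$$(y,\nu)\mapsto\Big(\operatorname{proj}_{\mathbb B}\big(y+z_k(p)-z\big),\ \operatorname{proj}_{\Lambda(\bar p)}\lambda_k(p)\Big),\qquad p=\bar p+t_k\theta(y,\nu).$$

By Lemma 1 this map is continuous for large $k$, so it has a fixed point $(y_k,\nu_k)$. Let $p_k$ be the associated price and $r_k=z_k(p_k)-z$. The first component shows that $r_k$ is normal to $\mathbb B$ at $y_k$. Therefore

$$\delta_k\le\|r_k\|=y_k^\top r_k.$$

Pass to a subsequence that realizes $\limsup_k\delta_k$ and along which $(y_k,x_k(p_k),\lambda_k(p_k))\to(y,x,\lambda)$. Since $\lambda\in\Lambda(\bar p)$, the second component gives $\nu_k\to\lambda$. Hence $\theta(y_k,\nu_k)\to\theta(y,\lambda)$.

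By Lemma 2, $x$ minimizes $\theta(y,\lambda)^\top\nabla_pL(\cdot,\lambda,\bar p)$ over $S(\bar p)$. Lemma 3 yields $\limsup_k\delta_k\le y^\top(Cx-z)\le\eta$. As $\eta$ is arbitrary, $\delta_k\to0$. □

### 3.3 Convergence of the decomposition across the agents

For radii $0\le\rho_k\to0$, define

$$v(p):=\min_{z\in Z(p)}G(z,p)\quad(p\in K),\qquad v_k(p):=G(z_k(p),p)\quad(p\in K+\rho_k\mathbb B),$$

with value $+\infty$ elsewhere.

**Theorem 2** (Convergence without uniqueness). *Let every price in $K$ be admissible and satisfy (T). Assume that*

(a) *either $\rho_k/\varepsilon_k\to\infty$,*

(b) *or $Z$ is single-valued on the boundary of $K$, in which case $\rho_k=0$ is allowed.*

*Then $v_k$ converges epigraphically to $v$, and $\min v_k\to\min v$. If $v_k(p_k)-\min v_k\to0$, the sequence $(p_k,x_k(p_k))$ is bounded and all its cluster points solve (2).*

*Proof* Let $p_k\to p$. If $v_k(p_k)$ is finite along a subsequence, then $p\in K$. By Lemma 1, the corresponding $z_k(p_k)$ are bounded and cluster in $Z(p)$. This proves the liminf inequality.

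For the limsup inequality, let $p\in K$ and let $z\in Z(p)$ attain $v(p)$. In case (a), apply Theorem 1 with $t_k=\rho_k$. In case (b), apply it with $t_k=\sqrt{\varepsilon_k}$ if $p$ is interior to $K$. Otherwise take $p_k=p$ and use Lemma 1.

It follows that $\limsup_k\min v_k\le\min v$. For approximate minimizers $p_k$, Lemma 1 shows that $(p_k,x_k(p_k))$ is bounded and that its cluster points are feasible for (2). Continuity of $G$ gives the remaining claims. □

With unique responses, both (T) and (b) hold. Taking $C=I$ and $\rho_k=0$ recovers [5, Theorem 8], and shows that its additional boundedness hypotheses are unnecessary.

*Example 1* The requirement in (a) cannot be weakened. Take one agent solving $\min\{px:x^2\le1\}$, with $C=1$, $K=[0,1]$ and $G=(z-1)^2$. Then (T) holds and $v(0)=0$. The smoothed response satisfies $-p/\varepsilon=x\,(2/(1-x^2)+\mu)$. It can tend to $1$ along prices $p_k\ge-\rho_k$ only if $\rho_k/\varepsilon_k\to\infty$.

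### 3.4 Scope of the tie-breaking condition

**Theorem 3** (Necessity). *Fix matrices $T_a\in\mathbb R^{q\times n_a}$ and $C_a\in\mathbb R^{d\times n_a}$. Consider agents with costs $\varphi_a(x)+p^\top T_ax$ and constraints independent of $p$. The following are equivalent.*

(i) *If vectors $w_a\in\mathbb R^{n_a}$, not all zero, satisfy $\sum_aT_aw_a=0$, then $0\in\operatorname{conv}\{C_aw_a:w_a\ne0\}$.*

(ii) *For all such agents, every $G$ and every compact set $K$ of admissible prices, $v_k$ converges epigraphically to $v$ whenever $\rho_k/\varepsilon_k\to\infty$.*

*Proof* Statement (i) gives (T) with one summand per agent, so Theorem 2 yields (ii).

Suppose that $(w_a)$ violates (i), and let $I=\{a:w_a\ne0\}$. By separation, there is $y$ with $y^\top C_aw_a>0$ for all $a\in I$. Take $\varphi_a=0$ and the constraints $\|x\|^2\le1$, so that $S(0)$ is a product of unit balls.

Every smoothed response satisfies $T_a^\top p=-s_ax_a$, where $s_a=\varepsilon(2/(1-\|x_a\|^2)+\mu)>0$. Thus $\sum_{a\in I}s_aw_a^\top x_a=0$, and the response lies in the compact set

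$$X=\{x\in S(0):w_a^\top x_a\ge0\text{ for some }a\in I\}.$$

Let $\bar z$ minimize $y^\top z$ over $Z(0)$. If $x\in S(0)$ and $Cx=\bar z$, then $x_a=-C_a^\top y/\|C_a^\top y\|$, and so $w_a^\top x_a<0$, for all $a\in I$. Hence $\bar z\notin CX$. With $G=\|z-\bar z\|^2$ and $K=\mathbb B$, we obtain $v(0)=0$ but $\inf v_k\ge\operatorname{dist}(\bar z,CX)^2>0$. □

Uniqueness at all prices is not a generic property: perturbing the cost in Example 1 merely moves the tie. Condition (T) is generic.

**Theorem 4** (Genericity). *Let $\Omega=\mathbb R^N$ and let the data be $C^\infty$. For almost every $\beta\in\mathbb R^N$, the agents with costs $f_a(x,p)-\beta_a^\top x$ satisfy (T) at each of their admissible prices, for every matrix $C$.*

*Proof* For each set $I$ of constraint indices, define

$$\Psi_I(x,p,\lambda_I)=\nabla_xf(x,p)+\sum_{i\in I}\lambda_i\nabla_xc_i(x,p)\quad\text{on }\mathbb R^N\times P\times\mathbb R^I.$$

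By Sard's theorem, almost every $\beta$ is a regular value of all these maps. Fix such a $\beta$. For the perturbed agents, take an admissible $p$, a multiplier $\lambda\in\Lambda(p)$, and a point $x$ in the relative interior of $S(p)$. Let $I$ index the constraints active at $x$, equalities included.

Let $w\in\operatorname{par}S(p)$ satisfy $T_\lambda w=0$. For small $|t|$ we have $x+tw\in S(p)$, so $\Psi_I(x+tw,p,\lambda_I)=\beta$. This gives $\nabla^2_{xx}L\,w=0$. For $i\in I$, the inequality $c_i(x+tw,p)\le0=c_i(x,p)$ gives $\nabla_xc_i^\top w=0$. Finally, $\nabla^2_{px}L\,w=T_\lambda w=0$.

Thus $w$ is orthogonal to the range of the derivative of $\Psi_I$ at $(x,p,\lambda_I)$, and regularity forces $w=0$. Condition (T) follows with $J=1$. □

For an instance violating (T), add $u^\top C_ax$ to each cost $f_a$, and let the leader choose $u\in\mathbb R^d$ along with $p$. The agents' problems remain separate. Denote the smoothed aggregate by $z_k(p,u)$, and set

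$$\tilde v_k(p):=\min_{\|u\|\le\rho_k}G(z_k(p,u),p)\quad(p\in K),$$

with value $+\infty$ elsewhere.

**Theorem 5** (Auxiliary prices). *Let every price in $K$ be admissible.*

(i) *If $\rho_k\to0$ and $\rho_k/\varepsilon_k\to\infty$, then $\tilde v_k\to v$ both pointwise and epigraphically.*

(ii) *Suppose that the graph of $Z$ over $K$ has nonempty interior. Let $\zeta(\varepsilon,p,u)\in\mathbb R^d$ be any semialgebraic map defined on a subset of $(0,1)\times\mathbb R^q\times\mathbb R^r$. If $\inf_uG(\zeta(\varepsilon_k,\cdot,u),\cdot)$ converges epigraphically to $v$ for every $G$, then $r\ge d$.*

*Proof* (i) Lemma 1, with $(p,u)$ as the price, gives the liminf inequality. Next freeze $p\in K$ and regard $u$ as the price. Then $T_\lambda=|\mathcal A|C$, so (7) holds at $u=0$. Theorem 1 with $t_k=\rho_k$ gives $\limsup_k\tilde v_k(p)\le v(p)$.

(ii) The set $A$ of triples $(\varepsilon,p,\zeta(\varepsilon,p,u))$ has dimension at most $1+q+r$. Let $\bar p\in K$ and $\bar z\in Z(\bar p)$. The limsup inequality for $G=\|z-\bar z\|$ shows that $(0,\bar p,\bar z)\in\operatorname{cl}A\setminus A$. Hence $q+d<1+q+r$. □

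The hypothesis of (ii) holds, for example, for $K=\mathbb B$, $C=I$ and one agent with zero cost on a ball.

### 3.5 Rate of convergence

Let $L_a$ denote the Lagrangian of agent $a$.

**Assumption 2** There are a compact neighborhood $V$ of $K$, consisting of admissible prices, and a matrix $M\in\mathbb R^{d\times q}$ such that for each agent:

(a) The data are $C^2$ on $\operatorname{int}\Omega_a\times P$. For $p\in V$, every point of $S_a(p)$ is interior to $\Omega_a$ and has linearly independent active constraint gradients. The multiplier $\lambda_a(p)$ is therefore unique.

(b) $M\nabla^2_{px}L_a(x,\lambda_a(p),p)=\omega_a(p)C_a$ for all $x\in\operatorname{int}\Omega_a$ and $p\in V$, with scalars satisfying $\inf_V\omega_a>0$.

Part (b) describes market agents. It holds with $M=I$ when price and decision interact only through the expenditure $p^\top C_ax$, either added to the cost or appearing in a budget constraint with positive multiplier.

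**Lemma 4** *Under Assumption 2(a), each agent has a constant $\kappa_a$ with the following property. If $\varepsilon>0$ is small, $[p,p']\subset V$, $x\in S_a(p)$, $\lambda=\lambda_a(p)$ and $x'=x_a^{\varepsilon,\mu}(p')$, then*

$$(p'-p)^\top\big[\nabla_pL_a(x',\lambda,p)-\nabla_pL_a(x,\lambda,p)\big]\le\kappa_a\big(\|p'-p\|^2+\varepsilon\big).\tag{8}$$

*Proof* We drop the index $a$. All constants depend only on this agent, on $V$ and on $\bar\mu$.

By Lemma 1, for small $\varepsilon$ the multipliers are uniformly bounded, and $(p',x')$ is uniformly close to the compact graph of $S$ over $V$. In particular, $x$ and $x'$ stay in a compact subset of $\operatorname{int}\Omega$.

On that graph, linear independence implies that $\|\sum_i\nu_i\nabla_xc_i\|+\sum_{i\le m}|\nu_ig_i|$ vanishes only for $\nu=0$. By homogeneity, continuity and compactness, for all $\nu$,

$$\|\nu\|=O\Big(\Big\|\sum_i\nu_i\nabla_xc_i(x',p')\Big\|+\sum_{i\le m}|\nu_ig_i(x',p')|\Big).\tag{9}$$

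Let $\lambda'$ be the multiplier associated with $x'$. Put $h=p'-p$, $\nu=\lambda-\lambda'$, and

$$\alpha=L(x',\lambda,p)-L(x,\lambda,p)\ge0,\qquad\beta=-\lambda^\top c(x',p')\ge0.$$

For a sufficiently large fixed $\ell$, a gradient step of size $1/\ell$ from $x'$ stays in $\Omega$ and decreases $L(\cdot,\lambda,p)$ by at least $\|\nabla_xL(x',\lambda,p)\|^2/(2\ell)$. Since $x$ minimizes this function, $\|\nabla_xL(x',\lambda,p)\|^2\le2\ell\alpha$.

Also, $\nabla_xL(x',\lambda',p')=-\varepsilon\mu x'$. The first term on the right of (9) is therefore $O(\sqrt\alpha+\|h\|+\varepsilon)$. The second is at most $\beta+m\varepsilon$. As $\beta$ is bounded,

$$\|\nu\|=O\big(\sqrt{\alpha+\beta}+\|h\|+\sqrt\varepsilon\big).\tag{10}$$

Now let $\psi=L(x',\lambda,\cdot)-L(x,\lambda',\cdot)$. From $L(x,\lambda',p)\le f(x,p)=L(x,\lambda,p)$ we get $\psi(p)\ge\alpha$. From (5) we get $\psi(p')\le-\beta+O(\varepsilon)$. If $s$ denotes the left side of (8), Taylor's formula gives

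$$\psi(p')-\psi(p)=s+O(\|\nu\|\|h\|+\|h\|^2).$$

Together with (10), this yields

$$s\le-(\alpha+\beta)+O\big(\|h\|\sqrt{\alpha+\beta}+\|h\|^2+\varepsilon\big).$$

Young's inequality absorbs the mixed term and proves (8). □

**Theorem 6** (Rate). *Under Assumption 2 there is $\kappa$ such that, for all small $\varepsilon>0$ and all $p\in K$:*

(i) *For each $z\in Z(p)$ there is $p'$ with $\|p'-p\|\le\|M\|\sqrt\varepsilon$ and $\|z^{\varepsilon,\mu}(p')-z\|\le\kappa\sqrt\varepsilon$.*

(ii) *There are $p'$ and $z\in Z(p')$ with $\|p'-p\|\le\|M\|\sqrt\varepsilon$ and $\|z^{\varepsilon,\mu}(p)-z\|\le\kappa\sqrt\varepsilon$.*

*One may take $\kappa=(1+\|M\|^2)\,|\mathcal A|^{-1}\sum_a\kappa_a/\inf_V\omega_a$.*

*Proof* Let $[p_1,p_2]\subset V$ and $p_2-p_1=M^\top y$, with $\|y\|\le\sqrt\varepsilon$. By Assumption 2(b), the left side of (8) for this pair equals $\omega_a(p_1)\,y^\top C_a(x'-x)$. Dividing by $\omega_a(p_1)$ and averaging over the agents gives

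$$y^\top\big(z^{\varepsilon,\mu}(p_2)-z\big)\le\kappa\varepsilon\qquad\text{for all }z\in Z(p_1).\tag{11}$$

Apply Proposition 1 with $\rho=\sqrt\varepsilon$. For (i) use $R(y)=\{z^{\varepsilon,\mu}(p+M^\top y)-z\}$, and for (ii) use $R(y)=z^{\varepsilon,\mu}(p)-Z(p-M^\top y)$. In both cases we obtain $r\in R(y)$ with $\sqrt\varepsilon\|r\|=y^\top r$, and this is at most $\kappa\varepsilon$ by (11). □

The constant is an average of individual constants, so it does not grow when agents are replicated. For locally Lipschitz $G$, the theorem shows that every point over $K$ in the epigraph of the exact or the smoothed objective is within $O(\sqrt\varepsilon)$ of the epigraph of the other over $V$.

*Example 2* The exponent in Theorem 6 is optimal. The problem $\min\{x^2/2+px:x\ge0\}$ satisfies Assumption 2 with $C=M=1$. Its smoothed response obeys $x((1+\varepsilon\mu)x+p)=\varepsilon$. The point $(0,0)$ of the exact graph is thus at distance at least $\sqrt{\varepsilon/(2+\varepsilon\mu)}$ from the smoothed graph.

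## 4 Deterministic equilibrium problems

In an exchange economy with $n$ goods and prices $p>0$, agent $a$ solves

$$\max\{U_a(x):x\ge0,\ p^\top(x-e_a)=0\}.\tag{12}$$

We assume that $e_a>0$ and that $U_a$ is concave and continuous on $\mathbb R^n_+$ and differentiable in its interior. We also assume non-satiation: for each $x\ge0$, some $x'\ge x$ has larger utility.

Take $C_a=I$, let $\bar e$ be the mean endowment, and let $\Delta=\{p>0:\sum_jp_j=1\}$. The exact and smoothed clearing functions are

$$v(p)=\operatorname{dist}(\bar e,Z(p))^2,\qquad v_k(p)=\|z_k(p)-\bar e\|^2\qquad(p\in\Delta),$$

with value $+\infty$ elsewhere. These $v_k$ are the objectives used in [5], with no enlargement and no auxiliary prices.

**Corollary 1** (i) *The functions $v_k$ converge epigraphically to $v$ at every point of $\Delta$.*

(ii) *If at each price in $\operatorname{cl}\Delta\setminus\Delta$ some agent has no optimal bundle, they converge epigraphically on all of $\mathbb R^n$.*

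(iii) *Suppose that each $U_a$ either extends to a concave $C^2$ function on $\mathbb R^n$, or is $C^2$ on the open orthant and yields only positive demands. Then Theorem 6 applies, with $M=I$, on compact subsets of $\Delta$.*

*Proof* Assumption 1 holds, and all positive prices are admissible. The Lagrangian is

$$L_a=-U_a(x)-\nu_a^\top x+\pi_a\,p^\top(x-e_a),\qquad\nu_a\ge0.$$

If an exact multiplier had $\pi_a\le0$, non-satiation would prevent $L_a$ from being minimized at a solution. Hence $\pi_a>0$. Since $\nabla_pL_a=\pi_a(x-e_a)$, condition (7) holds with $M=I$.

Exact and smoothed demands are invariant under positive scaling of $p$. The prices given by Theorem 1 can therefore be normalized to lie in $\Delta$. Together with Lemma 1, this proves (i).

For (ii), let $p_k\in\Delta$ tend to a boundary price $\bar p$ at which agent $a$ has no optimal bundle. Suppose that a subsequence of its smoothed demands $x^k$ converges to some $x$, which is then feasible at $\bar p$. If $\xi$ is feasible at $\bar p$, then $\xi^k=(p_k^\top e_a/p_k^\top\xi)\,\xi$ is feasible at $p_k$ and tends to $\xi$. By (5), $U_a(x^k)\ge U_a(\xi^k)-O(\varepsilon_k)$. So $x$ is optimal at $\bar p$, a contradiction. Thus $\|x^k\|\to\infty$. All demands are nonnegative, so $v_k(p_k)\to\infty$, as required. Outside $\operatorname{cl}\Delta$ the claim is trivial.

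For (iii), every feasible bundle has a positive coordinate, so the active gradients are linearly independent. Moreover, $\omega_a=\pi_a$ is bounded away from zero on compact sets of prices, by compactness of the graph of $\Lambda$. □

Part (iii) covers any mixture of CES and non-satiable linear utilities. Part (ii) treats the boundary of the simplex, which is excluded in [5].

## 5 Stochastic equilibrium problems

In the two-stage model of [5], the index $s=0$ denotes the first stage and $s=1,\dots,\bar s$ the scenarios. Agent $a$ chooses activity levels $\xi$ and consumptions $x^s$:

$$\max\Big\{\sum_sU_a^s(x^s):\xi\ge0,\ x^s\ge0,\ (p^s)^\top(x^s+A_a^s\xi-e_a^s)=0\text{ for all }s\Big\}.\tag{13}$$

Probabilities are absorbed in the utilities, and utilities and endowments are as in Section 4. The input matrix $A_a^0$ is nonnegative with no zero column, and $A_a^s\le0$ for $s\ge1$. Then Assumption 1 holds and all positive prices are admissible.

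Put $C_a(\xi,x)=(x^s+A_a^s\xi)_s$, and let $G$ be a positively weighted squared distance to the mean endowment. Define $v$ and $v_k$ on $\Delta^{1+\bar s}$ as before. As in Corollary 1, the vectors $\pi_a=(\pi_a^s)_s$ of exact budget multipliers are positive.

*Remark 1* CES utilities are homogeneous of degree one. With such utilities, once consumption is optimized, (13) maximizes an affine function of $\xi$ over the simplex $\{\xi\ge0:(p^0)^\top A_a^0\xi\le(p^0)^\top e_a^0\}$. A solution with $\xi\ne0$ and $x^0\ne0$ does not correspond to a vertex, so it is never unique.

**Corollary 2** *Let $p\in\Delta^{1+\bar s}$. Suppose that, for every $\lambda\in\Lambda(p)$, the agents with non-unique optimal activities have mutually proportional vectors $\pi_a$. Then (T) holds at $p$, and $v_k$ converges epigraphically to $v$ at $p$. This applies in particular if there is at most one such agent.*

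*Proof* Use one summand for each agent with non-unique activities. For any other agent the solution set is a product over the states, and we use one summand per state.

On the directions of agent $a$, the map $T_\lambda$ multiplies block $s$ of $C_aw$ by $\pi_a^s$. Let $\pi>0$ be the common direction in the hypothesis, or any positive vector if there is no such agent. Let $M$ divide block $s$ by $\pi^s$. Then (7) holds on every summand. Conclude as in Corollary 1(i), normalizing prices state by state. □

*Example 3* The conclusion can fail with two tied agents. Take $a\in\{1,2\}$, two goods and one scenario, with

$$U_a^s(x)=(\sqrt{x_1}+\sqrt{x_2})^2,\quad A_a^0=I,\quad A_a^1=-(a+1)I,\quad e_a^0=(1,1),\quad e_a^1=(2,1).$$

At $\bar p^0=\bar p^1=(\frac12,\frac12)$, the optimal decisions are $x_a^0=0$, $x_a^1=(a+\frac52)(1,1)$, and any $\xi_a\ge0$ whose coordinates sum to $2$. Markets clear exactly when $\xi_1+\xi_2=(2,2)$ and $2\xi_1+3\xi_2=(4,6)$. This means $\xi_1=(2,0)$ and $\xi_2=(0,2)$. In particular, $v(\bar p)=0$.

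Suppose that $p_k\to\bar p$ and $v_k(p_k)\to0$. By Lemma 1, the smoothed activities converge to these two vectors, and the smoothed multipliers $\pi_a^1$ are eventually positive. Omitting $k$, stationarity in $\xi_a$ gives

$$(a+1)\pi_a^1\Big(\frac{p_1^1}{p_1^0}-\frac{p_2^1}{p_2^0}\Big)=\varepsilon\Big(\frac{1/\xi_{a2}-\mu\xi_{a2}}{p_2^0}-\frac{1/\xi_{a1}-\mu\xi_{a1}}{p_1^0}\Big).$$

The right side is eventually positive for $a=1$ and negative for $a=2$. The left side has the same sign for both agents, a contradiction. The smoothing therefore misses this equilibrium.

Theorem 5(i) covers this example and every other instance of (13), on compact sets of positive prices. It uses one auxiliary price per good and state, however many agents there are. The added costs are linear, so they also preserve the two-stage structure used for decomposition across scenarios.

## 6 Concluding remarks

The uniqueness hypothesis of [5, Theorem 8] can be replaced by (T), and the limit is then the optimistic problem. With auxiliary prices, nonempty bounded solution sets suffice under Assumption 1.

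Theorem 3 shows that (T) is necessary for convergence over a class of problems with given coupling matrices. We do not claim that it is necessary for each individual instance. The rate is proved only under Assumption 2. Finally, as in [5], the results concern epigraphical convergence and global minimizers. They make no assertion about gradient consistency or limits of stationary points.
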